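\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Stability Regions and a Converse Fluid Theorem for Piecewise Constant Queueing Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate stability, mean rate stability, steady state stability, and strong stability are known to give the same network capacity region. That result allows the policy to be chosen. We prove a counterpart for a given policy. The network has integer queues and finitely many possible events per slot, and the policy uses finite memory and finitely many rational linear tests on the backlogs. We assume events can move the network between any two states in time linear in their distance, which can be arranged by allowing rare faults. For any closed convex specification of event rates and minimum entropy, we prove a dichotomy. Either all inputs close enough to the specification give exponential backlog tails, certified by one Lyapunov function, or there are arbitrarily close inputs, generally non-stationary, under which all four forms of stability fail. The first case holds exactly when an associated fluid model is stable. It follows that the four stability regions of the policy, taken over all decaying memory inputs with given upper bounds on their rates, have the same interior and closure.
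\end{abstract}

\section{Introduction}

This paper asks whether the stability of a given scheduling policy depends on how stability is defined. Neely \cite{neely} compares four common definitions and shows that, under mild assumptions, they lead to one capacity region. Outside that region no policy is mean rate stable. Inside it, the drift-plus-penalty policy is strongly stable for every input with decaying memory. This leaves open what happens under any other rule, such as priority service, polling, or greedy maximal scheduling. If such a rule loses no throughput, must its average backlog be finite? If it is stable, must there be a fluid or Lyapunov proof of this?

For one fixed input distribution, the definitions can disagree. As an example, consider a server that visits two queues in turn, empties each, and picks its speed by a coin flip at the start of each visit. For a whole interval of Bernoulli arrival rates this system has a steady state but infinite average backlog (Section \ref{sec:counter}). Its stability is fragile, because it rests on coin flips that become very rare when the backlog is large.

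We show that, for a broad class of policies, every disagreement between the definitions is fragile. The class consists of policies with finite memory whose decisions depend on the backlogs through finitely many linear tests. The number of queues is arbitrary, and no monotonicity or work conservation is required. We assume integer queues, a finite event set, and a communication condition on the states. Theorem \ref{thm:main} then shows that the following are equivalent:
\begin{itemize}
\item Any one of the four forms of stability holds for all inputs within some positive tolerance of a given traffic specification.
\item Backlogs have bounded exponential moments for all inputs within some positive tolerance.
\item The fluid model of the specification is stable.
\item One homogeneous Lipschitz Lyapunov function has negative multi-slot drift at large backlogs, for all inputs within some positive tolerance.
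\end{itemize}
A specification may prescribe only rates, as in \cite{neely}, or it may also require the input to be nearly i.i.d. In the first case we conclude that the four stability regions of a policy differ only on their boundary (Theorem \ref{thm:region}). In the second case, when all events have positive probability, the conditions hold exactly when return times under the i.i.d. input have an exponential moment (Theorem \ref{thm:iid}). The destabilizing inputs that we construct are generally non-stationary. We do not give an algorithm for testing the fluid condition.

Fluid stability is a standard sufficient condition for positive recurrence \cite{rybko}\cite{dai}, for finite moments \cite{dai-meyn}, and for stability under adversarial arrivals \cite{gamarnik}. Its weak form is sufficient for rate stability \cite{chen}. The partial converses in \cite{meyn}\cite{dai96}\cite{puhalskii} assume more than the failure of fluid stability. Work in \cite{gh} proves a converse for two-station networks, in which the destabilizing policy is chosen from among all non-idling policies. For a specific policy and distribution, a stable network can have an unstable fluid model \cite{bramson}, and stability can depend on more than mean rates \cite{dhv}. As noted in \cite{gh}, this excludes a general converse based on mean values in that setting. Further, stability of the usual fluid limits need not give exponential tails \cite{gm}. We avoid these obstacles by considering all inputs near a specification, and by letting the fluid model depend on the specification. Lyapunov functions are constructed from stable fluid models in \cite{dw}\cite{sw}. Here one is obtained from mean rate stability of the queues.

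Our main tool is a lemma stating that a long trajectory can be reproduced at any other large scale, uniformly over its starting point. The communication condition, and the idea of repeating a trajectory along a face of the state space, come from the large deviations work of Dupuis and Ellis \cite{de}. The closest work to Theorem \ref{thm:iid} is \cite{ir}, which relates the essential spectral radius of a Markov process to its large deviations rate function. Our Lyapunov function is built from chains with penalized jumps, a device from topological dynamics \cite{fp}.

\section{Queues and Policies}

There are $K$ queues with backlog vector $Q(t)\in\Z_+^K$, for slots $t\in\{0,1,2,\ldots\}$. The policy has a memory $M(t)$ in a finite set $\mathcal{M}$. The \emph{state} is $X(t)=(Q(t),M(t))$, and $X(0)$ is fixed. We write $q(x)$ for the backlog vector of a state $x$, and $x+v$ for the state with the same memory and backlog $q(x)+v$. Throughout, $|\cdot|$ is the $\ell_1$ norm of a vector or the size of a set.

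On each slot an \emph{event} $\omega(t)$ occurs in a finite set $\Omega$. It lists the arrivals, the channel conditions, and any coin flips of the policy. The state $X(t+1)$ is a fixed function of $X(t)$ and $\omega(t)$. A finite sequence of events is a \emph{word}.

\subsection{Network Assumptions}

\emph{Assumption A1 (Linear Tests):} There are finitely many vectors $g_i\in\Z^K$ and real numbers $\vartheta_i$ such that $Q(t+1)-Q(t)$ and $M(t+1)$ are determined by $M(t)$, $\omega(t)$, and the signs (positive, zero, or negative) of the quantities $g_i\cdot Q(t)-\vartheta_i$.

We always include the $K$ comparisons of $Q_k(t)$ with $0$ among these tests. There are finitely many possible increments, so we can fix $B\geq1$ with $|Q(t+1)-Q(t)|\leq B$.

When there are finitely many integer rate vectors, A1 covers max-weight, backpressure, greedy maximal scheduling, join-the-shortest-queue, priority and threshold rules, round robin, and exhaustive polling. It covers drift-plus-penalty when the virtual queues are integer valued. It does not in general cover weights that are nonlinear in the backlog.

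\emph{Assumption A2 (Communication):} There is a constant $\kappa\geq1$ such that, for any states $x$ and $y$, some word of length at most $\kappa(1+|q(x)-q(y)|)$ leads from $x$ to $y$.

For example, consider a single-hop network in which every pattern of unit arrivals and ON/OFF channels is an event. Then A2 holds for any memoryless policy that serves one packet from a non-empty queue whenever that queue has the only ON channel.

Any network can be made to satisfy A2 by adding \emph{fault events} to $\Omega$. In a fault slot, normal operation is replaced by adding one packet to a given queue, removing one packet from it (if it is non-empty), or setting the memory to a given value. This preserves A1 and gives $\kappa=1$. The specifications below may assign rate zero to the faults.

\subsection{Forms of Stability}

We apply the definitions in \cite{neely} to the total backlog, which is the same as applying them to every queue.

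\begin{defn}
The network is:
\begin{itemize}
\item \emph{rate stable} if $|Q(t)|/t\to0$ with probability 1;
\item \emph{mean rate stable} if $\E|Q(t)|/t\to0$;
\item \emph{steady state stable} if $\lim_{b\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s<t}\Pr[|Q(s)|>b]=0$;
\item \emph{strongly stable} if $\limsup_{t\to\infty}\frac1t\sum_{s<t}\E|Q(s)|<\infty$.
\end{itemize}
\end{defn}

\section{Inputs}

An \emph{input} is any random process $\omega(t)$ with values in $\Omega$. Its history is $H(t)=(\omega(0),\ldots,\omega(t-1))$. For a word $w$, let $N(w)\in\Z_+^\Omega$ count the occurrences of each event. Let $\mathcal{P}$ be the set of probability vectors on $\Omega$, and let $\Ent(\cdot)$ denote entropy with natural logarithms.

A \emph{specification} is a non-empty closed convex set $\U\subseteq\mathcal{P}\times[0,\infty)$ such that $(\pi,h)\in\U$ implies $(\pi,h')\in\U$ for all $h'\geq h$. For $z\in\R^\Omega\times\R$, let $d(z)$ be the $\ell_1$ distance from $z$ to $\U$. The function $d$ is convex, 1-Lipschitz, and non-increasing in its last coordinate.

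\begin{defn}
An input is \emph{$\delta$-admissible} for $\U$ if there is an integer $T>0$ such that, for every $t$ and every possible history $H(t)$, the conditional law $\nu$ of the word $w=(\omega(t),\ldots,\omega(t+T-1))$ satisfies
\begin{equation}\label{eq:adm}
d\left(\frac{\E_\nu N(w)}{T},\frac{\Ent(\nu)}{T}\right)\leq\delta .
\end{equation}
\end{defn}

Two cases are of most interest.

\emph{Rate specifications.} Let $\U=\Pi\times[0,\infty)$ for a closed convex set $\Pi\subseteq\mathcal{P}$. Entropy then plays no role, and (\ref{eq:adm}) is a decaying memory condition on event frequencies with one fixed tolerance $\delta$. The strong stability proof in \cite{neely} also uses only one tolerance.

\emph{I.i.d. specifications.} Let $\U=\{\pi\}\times[\Ent(\pi),\infty)$. The i.i.d. input with law $\pi$ is $0$-admissible. Suppose all $\pi_\omega>0$, and define $\phi(n,h)=h+\sum_\omega n_\omega\log\pi_\omega$. This linear function is non-negative on $\U$, so
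\begin{equation}\label{eq:phi}
\phi(z)\geq-C_\pi d(z),\qquad C_\pi=\max\{1,\max_\omega|\log\pi_\omega|\}.
\end{equation}
Hence (\ref{eq:adm}) implies that $\nu$ has relative entropy at most $C_\pi\delta$ per slot with respect to the i.i.d. law.

\section{Fluid Paths}

For states $x,y$ and a vector $n\in\Z_+^\Omega$, let $W(x,y,n)$ be the set of words with counts $n$ that lead from $x$ to $y$.

\begin{defn}
A \emph{move} is a triple $(x,y,z)$ with $z=(n,h)$, where $W(x,y,n)$ is non-empty and $0\leq h\leq\log|W(x,y,n)|$. Its \emph{label} is $z$, its \emph{length} is $\ell=|n|$, and its \emph{signature} is the vector $(q(x),q(y),z)$.
\end{defn}

Every word gives a move with $h=0$. Consecutive moves can be concatenated, and their labels add. With $A=1+\log|\Omega|$, every move satisfies
\begin{equation}\label{eq:lip}
|q(y)-q(x)|\leq B\ell,\qquad |z|\leq A\ell .
\end{equation}
For a given $x$, the number of pairs $(y,n)$ produced by words of length at most $\ell$ is at most
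\[
\Gamma(\ell)=|\mathcal{M}|\,(2B\ell+1)^K(\ell+1)^{|\Omega|}.
\]

Let $\C$ be the set of all limits of $\sigma_j/R_j$, where the $\sigma_j$ are signatures of moves and $R_j\to\infty$. It is closed, and it is invariant under multiplication by positive numbers.

\begin{defn}
A \emph{fluid path} for $\U$ is a pair of functions $(q(s),z(s))$ on a real interval such that, for all $s<t$,
\[
\big(q(s),\,q(t),\,z(t)-z(s)\big)\in\C,\qquad \frac{z(t)-z(s)}{t-s}\in\U .
\]
The network is \emph{fluid stable} for $\U$ if there is a $\tau>0$ such that every fluid path on $[0,\tau]$ with $|q(0)|\leq1$ has $q(s)=0$ for some $s\in[0,\tau]$.
\end{defn}

By (\ref{eq:lip}), $q$ and $z$ are Lipschitz with constants $B$ and $A$. Pointwise limits of fluid paths are fluid paths. So are time shifts, and so is $(cq(s/c),cz(s/c))$ for any $c>0$.

\begin{lem}\label{lem:scale} (Rescaling Property)
Suppose A1 and A2 hold. For every $\eta>0$ there is an $L_0(\eta)$ with the following property. If a move has signature $\sigma$ and length $\ell\geq L_0(\eta)$, and if $L\geq L_0(\eta)$ is real, then some move has signature within distance $\eta L$ of $(L/\ell)\sigma$.
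\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The constant $L_0(\eta)$ does not depend on the backlog, which may be far larger than $\ell$. This will let us build a destabilizing input from blocks of bounded length.

For $\U=\{\pi\}\times[0,\infty)$, the backlog parts of fluid paths are the usual fluid limits: the limits of $Q(Rs)/R$ along sample paths, with arbitrary initial states, whose event counts at time $Rs$ are $Rs\pi+o(R)$. Such a limit is a fluid path with $z(s)=(s\pi,0)$. Conversely, given a fluid path, cut it into short pieces, realize these at a common scale by Lemma \ref{lem:scale}, and join them by A2. For an i.i.d. specification with all $\pi_\omega>0$, the entropy coordinate keeps only those moves whose probability is $e^{-o(R)}$.

\section{The Stability Theorem}

\begin{thm}\label{thm:main} (Stability Theorem)
Suppose A1 and A2 hold, and let $\U$ be a specification.

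(a) Suppose the network is fluid stable for $\U$. Then there are a $\delta>0$ and a Lipschitz function $\Psi$ on $\R_+^K$, with $\Psi(cp)=c\Psi(p)$ for $c>0$ and $\Psi(p)\geq|p|/B$, such that the following holds. For every $\delta$-admissible input there are a positive integer $L$ and constants $b,\theta>0$ with
\begin{equation}\label{eq:drift}
\E\{\Psi(Q(t+L))-\Psi(Q(t))\mid H(t)\}\leq-L/2\quad\text{whenever }|Q(t)|\geq b,
\end{equation}
\begin{equation}\label{eq:exp}
\sup_t\E\, e^{\theta|Q(t)|}<\infty .
\end{equation}
All four forms of stability hold for these inputs.

(b) Suppose the network is not fluid stable for $\U$. Then for every $\delta\in(0,1]$ there is a $\delta$-admissible input under which, on every sample path, $|Q(t)|\to\infty$ and
\begin{equation}\label{eq:growth}
|Q(t)|\geq\frac{\delta\,t}{100A\kappa}
\end{equation}
for an infinite deterministic set of slots $t$. None of the four forms of stability holds. The input consists of independent blocks of bounded length. For a rate specification it can be taken to be deterministic.
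\end{thm}

The proof derives (\ref{eq:exp}) from (\ref{eq:drift}). The two parts therefore give all the equivalences listed in the introduction.

\subsection{Lyapunov Drift}

Part (a) uses two lemmas. The first is deterministic.

\begin{lem}\label{lem:lyap}
Suppose A1 and A2 hold and the network is fluid stable for $\U$. There are a constant $\gamma\geq1$ and a Lipschitz, positively homogeneous function $\Psi(p)\geq|p|/B$ such that every move $(x,y,z)$ whose length satisfies $\gamma\leq\ell\leq|q(x)|/\gamma$ has
\begin{equation}\label{eq:decrease}
\Psi(q(y))-\Psi(q(x))\leq-\ell+2\gamma\,\ell\, d(z/\ell).
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{lem}\label{lem:typical}
Let an input be $\delta$-admissible with frame size $T$. Let $L=mT$, let $w$ be the word on slots $t,\ldots,t+L-1$, and define
\[
Z=\big(N(w),\ \log|W(X(t),X(t+L),N(w))|\big).
\]
Then $\E\{d(Z/L)\mid H(t)\}\leq\delta+\epsilon_m$, where $\epsilon_m\to0$ as $m\to\infty$ and $\epsilon_m$ does not depend on $t$ or $H(t)$.
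\end{lem}
\begin{IEEEproof}
Condition on $H(t)$, and let $\nu$ be the law of $w$. Split $w$ into frames $w_1,\ldots,w_m$. Let $\nu_i$ be the law of $w_i$ given the earlier frames, let $Z_i=(N(w_i),-\log\nu_i(w_i))$, and let $\bar Z_i$ be the mean of $Z_i$ given the earlier frames. By (\ref{eq:adm}) and convexity, $d(\sum_i\bar Z_i/L)\leq\delta$.

The vectors $Z_i-\bar Z_i$ are martingale differences. Their second moments are bounded in terms of $T$ and $|\Omega|$, because $u\log^2u\leq1$ on $(0,1]$. Therefore
\[
\E\, d\Big(\sum_iZ_i/L\Big)\leq\delta+O(m^{-1/2}),\qquad\text{where }\sum_iZ_i=(N(w),-\log\nu(w)).
\]

The non-empty sets $W(X(t),y,n)$ with $|n|=L$ partition the words of length $L$ into at most $\Gamma(L)$ classes. Let $W_w$ be the class of $w$, and put $Y=-\log\nu(w)-\log|W_w|$. Then $\E e^Y\leq\sum_w1/|W_w|\leq\Gamma(L)$. Jensen's inequality gives $\E Y^+\leq\log(1+\Gamma(L))=o(L)$. Finally, $d$ is 1-Lipschitz and non-increasing in its last coordinate, so $d(Z/L)\leq d(\sum_iZ_i/L)+Y^+/L$.
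\end{IEEEproof}

\begin{IEEEproof} (Theorem \ref{thm:main}(a))
Take $\Psi$ and $\gamma$ from Lemma \ref{lem:lyap}, and let $\delta=1/(8\gamma)$. Given a $\delta$-admissible input, choose $L=mT\geq\gamma$ with $\epsilon_m\leq\delta$, and let $b=\gamma L$. If $|Q(t)|\geq b$, then (\ref{eq:decrease}) applies to the move $(X(t),X(t+L),Z)$. By Lemma \ref{lem:typical} the drift is at most $-L+4\gamma\delta L=-L/2$. This proves (\ref{eq:drift}).

The rest is the argument of \cite{hajek}. The increment $\Delta=\Psi(Q(t+L))-\Psi(Q(t))$ satisfies $|\Delta|\leq D$ for a constant $D$. Use $e^u\leq1+u+u^2$ for $|u|\leq1$. For small $\theta_0>0$ and $|Q(t)|\geq b$ this gives
\begin{equation}\label{eq:geom}
\E\{e^{\theta_0\Delta}\mid H(t)\}\leq\rho,\qquad \rho=1-\theta_0L/2+\theta_0^2D^2<1 .
\end{equation}
Hence $\E e^{\theta_0\Psi(Q(t+L))}\leq\rho\,\E e^{\theta_0\Psi(Q(t))}+C$ for a constant $C$ and all $t$. Iterating gives (\ref{eq:exp}) with $\theta=\theta_0/B$.

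By (\ref{eq:exp}), $\E|Q(t)|$ is bounded. This gives strong, mean rate, and steady state stability. Also $\sum_t\Pr[|Q(t)|>\epsilon t]<\infty$ for every $\epsilon>0$, so the Borel--Cantelli lemma gives rate stability.
\end{IEEEproof}

\subsection{A Destabilizing Input}

If fluid stability fails, there is a fluid path that never drains, although it need not grow. We follow this path while slowly magnifying it.

\begin{IEEEproof} (Theorem \ref{thm:main}(b))

\emph{Step 1: A path that stays away from zero.} Suppose that for some $S$ no fluid path on $[0,S]$ has $|q(0)|=2$ and $|q(s)|\geq1$ throughout. By scaling, a fluid path at norm $r>0$ then reaches norm $r/2$ within time $Sr/2$. A path on $[0,S]$ with $|q(0)|\leq1$ thus reaches zero by time $S/2+S/4+\cdots=S$. This is fluid stability, a contradiction. So such paths exist for every $S$. Normalizing $z(0)=0$ and using the Arzel\`a--Ascoli theorem, we obtain a fluid path on $[0,\infty)$ with $|q(s)|\geq1$ for all $s$.

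\emph{Step 2: Magnification.} Let $\eta=\delta/(36A\kappa)$, and fix $L\geq\max\{L_0(\eta),(K+1)/\eta\}$. Starting from $t_0=0$ and $c_0=1$, define
\[
t_{k+1}=t_k+\frac{L}{c_k},\qquad c_{k+1}=c_k+\frac{\eta L}{|q(t_{k+1})|},\qquad p_k=c_k\,q(t_k).
\]
Then $|p_{k+1}-c_kq(t_{k+1})|=\eta L$, and so $|p_{k+1}|\leq|p_k|+(B+\eta)L$. It follows that
\begin{equation}\label{eq:ck}
c_k\leq|p_k|=O(k),\qquad \frac{c_{k+1}}{c_k}\geq1+\frac{\eta L}{|p_{k+1}|}.
\end{equation}
The harmonic series diverges, so $c_k\to\infty$ and hence $|p_k|\to\infty$. Moreover,
\begin{equation}\label{eq:often}
|p_k|>\eta Lk/2\quad\text{for infinitely many }k .
\end{equation}
Otherwise $c_{k+1}/c_k\geq1+2/(k+1)$ for all large $k$. Then $c_k$ would grow at least quadratically, contradicting (\ref{eq:ck}).

\emph{Step 3: Realization by moves.} Let $z_k=c_k(z(t_{k+1})-z(t_k))$. Then $z_k/L\in\U$, and $(p_k,c_kq(t_{k+1}),z_k)\in\C$. By the definition of $\C$, this triple is a limit of vectors $(L/\ell)\sigma$, where $\sigma$ is the signature of a move of length $\ell\to\infty$. By Lemma \ref{lem:scale}, some move has signature within $2\eta L$ of the triple.

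Let $x_k$ be a state with backlog $\lfloor p_k\rfloor$. Use A2 to connect $x_k$ to the start of this move, and to connect its end to $x_{k+1}$. The two words have lengths at most $3\kappa\eta L$ and $4\kappa\eta L$. We obtain a move $(x_k,x_{k+1},\tilde z_k)$, with $\tilde z_k=(n_k,h_k)$ and length $\ell_k$, such that
\[
|\ell_k-L|\leq|\tilde z_k-z_k|\leq9\kappa\eta L .
\]
Using $|\tilde z_k|\leq A\ell_k$, we get
\begin{equation}\label{eq:block}
\tfrac34L\leq\ell_k\leq\tfrac54L,\qquad d(\tilde z_k/\ell_k)\leq\left|\frac{\tilde z_k}{\ell_k}-\frac{z_k}{L}\right|\leq9(A+1)\kappa\eta\leq\frac{\delta}{2}.
\end{equation}

\emph{Step 4: The input.} Begin with a fixed word leading from $X(0)$ to $x_0$. Follow it with independent blocks, where block $k$ is uniform on $W(x_k,x_{k+1},n_k)$. On every sample path the state equals $x_k$ at a deterministic slot $s_k\leq s_0+5Lk/4$. Between these slots the backlog changes by at most $5BL/4$. Thus $|Q(t)|\to\infty$ uniformly over sample paths. By (\ref{eq:often}),
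\[
\limsup_{k\to\infty}\frac{|Q(s_k)|}{s_k}\geq\frac{2\eta}{5}=\frac{\delta}{90A\kappa}.
\]
This proves (\ref{eq:growth}), which excludes rate and mean rate stability. The divergence of $|Q(t)|$ excludes the other two forms.

It remains to check admissibility. Let $L_1$ bound the lengths of the blocks and of the initial word. In any window of $T>2L_1$ slots, the blocks lying wholly in the window cover all but at most $2L_1$ slots. They are independent of each other and of the preceding history. Their counts add to $\sum n_k$, and the conditional entropy of the window is at least $\sum h_k$. By (\ref{eq:block}) and the properties of $d$, the left side of (\ref{eq:adm}) is at most $\delta/2+2(A+1)L_1/T$. This is at most $\delta$ for large $T$. For a rate specification entropy is irrelevant, and we may fix one word in each block.
\end{IEEEproof}

\section{The Stability Region}

We now give a statement in which no tolerance appears. Let $\mathcal{R}$ be the open set of vectors $r\in(0,\infty)^\Omega$ with $\sum_\omega r_\omega>1$. An input has \emph{decaying memory with rates at most $r$} if for every $\epsilon>0$ there is a $T$ such that
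\[
\frac1T\sum_{s=t}^{t+T-1}\Pr[\omega(s)=\omega\mid H(t)]\leq r_\omega+\epsilon
\]
for all $t$, all possible $H(t)$, and all $\omega\in\Omega$. The actual rates may vary in time below these bounds. For each form of stability, the \emph{stability region} of the policy is the set of $r\in\mathcal{R}$ for which all such inputs make the network stable in that sense.

\begin{thm}\label{thm:region} (Stability Region Theorem)
Suppose A1 and A2 hold. The four stability regions have the same interior and the same closure. Their interior is the set $\Lambda_0$ of $r\in\mathcal{R}$ such that the network is fluid stable for $\U_r=\{\pi\in\mathcal{P}:\pi\leq r\}\times[0,\infty)$.
\end{thm}
\begin{IEEEproof}
Let $\Lambda$ be any one of the four regions. Suppose $r\in\Lambda_0$, and take $\delta$ from Theorem \ref{thm:main}(a). By compactness there is an $\epsilon>0$ such that every $\pi\in\mathcal{P}$ with $\pi\leq r+2\epsilon\mathbf{1}$ is within $\delta$ of $\{\pi\in\mathcal{P}:\pi\leq r\}$. Inputs with rates at most $r+\epsilon\mathbf{1}$ are then $\delta$-admissible for $\U_r$. Hence $r$ is interior to $\Lambda$.

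Now suppose $r\in\Lambda$, and let $r'\in\mathcal{R}$ be strictly smaller in every coordinate. For small $\delta$, every input that is $\delta$-admissible for $\U_{r'}$ has rates at most $r$, and so is stable. Theorem \ref{thm:main}(b) gives $r'\in\Lambda_0$. Thus the interior of $\Lambda$ lies in $\Lambda_0$, and $\Lambda$ lies in the closure of $\Lambda_0$.
\end{IEEEproof}

For an i.i.d. specification, the dichotomy can be read from the unperturbed Markov chain.

\begin{thm}\label{thm:iid} (I.I.D. Inputs)
Suppose A1 and A2 hold, all $\pi_\omega>0$, and $\U=\{\pi\}\times[\Ent(\pi),\infty)$. Let $T_0$ be the return time to $X(0)$ under the i.i.d. input with law $\pi$. The network is fluid stable for $\U$ if and only if $\E e^{\theta T_0}<\infty$ for some $\theta>0$.
\end{thm}
\begin{IEEEproof}
Suppose the network is fluid stable. By (\ref{eq:geom}), $\rho^{-j}e^{\theta_0\Psi(Q(jL))}$ is a supermartingale until $X(jL)$ enters the finite set $F=\{x:|q(x)|<b\}$. So the time to reach $F$ has an exponential tail, uniformly over any finite set of starting states. By A2, from any state of $F$ the chain visits $X(0)$ within a fixed number of slots with probability bounded below. Hence $T_0$ is at most the duration of a geometrically bounded number of trials, each with a uniform exponential tail. It therefore has an exponential moment.

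Suppose the network is not fluid stable. Fix $\delta\in(0,1]$ and use the blocks from the proof of Theorem \ref{thm:main}(b). By (\ref{eq:phi}) and (\ref{eq:block}), the i.i.d. probability of $W(x_k,x_{k+1},n_k)$ is at least $e^{\phi(\tilde z_k)}\geq e^{-C_\pi\delta\ell_k}$. The i.i.d. input thus follows that construction up to slot $s_k$ with probability at least $ce^{-C_\pi\delta s_k}$, where $c>0$ does not depend on $k$. On this event the chain avoids $X(0)$ throughout $[t^*,s_k]$, for a fixed $t^*$. Decomposing by the last visit before $t^*$ gives
\[
t^*\Pr[T_0>s_k-t^*]\geq ce^{-C_\pi\delta s_k}.
\]
Since $\delta$ is arbitrary, $T_0$ has no exponential moment.
\end{IEEEproof}

\section{Counter-Examples}\label{sec:counter}

The next three examples show that the tolerance, A1, and A2 are each needed for the forms of stability to be equivalent.

\subsection{Exactly I.I.D. Inputs}

This example is a simple case of the polling systems in \cite{mmpp}. Two queues have independent Bernoulli arrivals of rate $\lambda<1/4$. A visit to a queue lasts until it is empty. The next visit starts at once at the other queue if that is non-empty, and otherwise when a packet is next present. A fair coin selects a speed $\mu\in\{1,1/4\}$ for each visit, and on each slot of the visit one packet departs with probability $\mu$. Then A1 holds, and A2 holds after adding fault events of probability zero.

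Let $Y_n$ be the backlog at the start of visit $n\geq2$ of a busy period, with $Y_n=0$ if the period has ended. Given $Y_n$ and $\mu$, the visit has mean length $Y_n/(\mu-\lambda)$. So $\E\{Y_{n+1}\mid Y_n,\mu\}=\xi Y_n$, where $\xi=\lambda/(\mu-\lambda)$. At $\lambda=0.15$ we have $\xi\in\{3/17,\,3/2\}$. Thus $\E\xi<1<\E\xi^2$ for all $\lambda$ near $0.15$.

Since $\E\xi<1$, busy periods have finite mean, and the network is steady state stable. However, $\E Y_{n+1}^2\geq\E\xi^2\,\E Y_n^2$, and the backlog summed over visit $n$ is at least $Y_n^2/2$. The backlog summed over a busy period therefore has infinite mean. By the renewal reward theorem and Fatou's lemma, the network is not strongly stable.

\subsection{Infinitely Many Tests}

Consider one initially empty queue and three events. The first adds a packet. The second removes a packet unless the backlog is a perfect square. The third removes a packet unless the backlog is zero. Then A2 holds but A1 fails. Let $\pi=(1/4,3/4,0)$ and $\U=\{\pi\}\times[0,\infty)$.

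Under the i.i.d. input, the backlog is unbounded and never falls below a square it has reached. Hence $Q(t)\to\infty$, and the queue is not steady state stable.

Now take any $\frac14$-admissible input. To pass from $n^2$ to $(n+1)^2$, it needs an interval of at least $2n$ slots in which the first event outnumbers the other two. By the Azuma--Hoeffding inequality, a given interval of length $\ell$ has this property with probability at most $Ce^{-c\ell}$. A union bound and the Borel--Cantelli lemma give $Q(t)=O(\log^2t)$ with probability 1. So every such input gives rate stability.

\subsection{No Communication}

Consider two queues, one of them marked active, and a single event in which one packet arrives. If the active queue is non-empty, the new packet departs at once and one stored packet moves to the other queue. If it is empty, the new packet is stored in the other queue, which becomes active. Then A1 holds but A2 fails. There is only one input, and under it $|Q(t)|\sim\sqrt{2t}$. The network is rate stable but not steady state stable.

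\section*{Appendix A --- Proof of Lemma \ref{lem:scale}}

Suppose the lemma fails for some $\eta$. Then there are moves $(x_j,y_j,z_j)$, with signatures $\sigma_j$ and lengths $\ell_j\to\infty$, and numbers $L_j\to\infty$, such that no signature is within $\eta L_j$ of $(L_j/\ell_j)\sigma_j$. We will construct one that is.

\emph{Step 1: A limit path.} Cut $[0,\ell_j]$ at integer times into $k_j=O(\sqrt{\ell_j})$ intervals of length $O(\sqrt{\ell_j})$. Classify the words of the $j$th move by their states at the cuts and their counts on each interval. There are at most $\Gamma(\ell_j)^{k_j}=e^{o(\ell_j)}$ classes, and each class is a product of sets $W$, one for each interval. A largest class therefore splits the move into $k_j$ consecutive moves whose labels add to $z_j+o(\ell_j)$. Here we lower their $h$ coordinates if the sum is too large.

For $s\in[0,1]$, let $u_j(s)$ and $\zeta_j(s)$ be the backlog and the accumulated label at time $s\ell_j$, divided by $\ell_j$ and interpolated linearly between the cuts. These functions are Lipschitz with constants $B$ and $A$. The vectors $u_j(0)$ need not be bounded. Pass to a subsequence along which $u_j-u_j(0)\to u$ and $\zeta_j\to\zeta$ uniformly, and along which each $g_i\cdot u_j(0)$ has a limit $\beta_i\in[-\infty,\infty]$. Then
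\[
g_i\cdot u_j(s)\to\beta_i(s)=\beta_i+g_i\cdot u(s),
\]
and the vector we must approximate is
\begin{equation}\label{eq:target}
(L_j/\ell_j)\sigma_j=L_j\big(u_j(0),\,u_j(1),\,\zeta(1)\big)+o(L_j).
\end{equation}

Let $I(s)=\{i:\beta_i(s)=0\}$. Call $s\in(0,1)$ \emph{regular} if $u$ and $\zeta$ are differentiable at $s$, and $g_i\cdot\dot u(s)=0$ for all $i\in I(s)$. A Lipschitz function has derivative zero almost everywhere on its zero set, so almost every $s$ is regular.

\emph{Step 2: A move that can be repeated.} Fix $\epsilon>0$ and a regular $s$. Define
\[
S=\{v\in\R^K: g_i\cdot v=0\text{ for all }i\in I(s)\}.
\]
Then $\dot u(s)\in S$. Because the $g_i$ are integer vectors, every point of $S$ is within a bounded distance of $S\cap\Z^K$. Choose $\beta>0$ with $|\beta_i(s)|>\beta$ for all $i\notin I(s)$, and let $G=\max_i|g_i|$.

Take $r_0>0$ with $s+r_0<1$ and $4GBr_0<\beta$. For an index $J$, consider the part of the $J$th move between the cuts nearest to $s\ell_J$ and $(s+r_0)\ell_J$. Let $x^\circ$ be its initial state. Choose $v^\circ\in S\cap\Z^K$ within a bounded distance of $r_0\ell_J\dot u(s)$.

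For large $J$, the vector $q(x^\circ)+v^\circ$ is non-negative. Indeed, if the test comparing $Q_k$ with $0$ belongs to $I(s)$, then $v^\circ_k=0$. Otherwise $q_k(x^\circ)>\beta\ell_J>|v^\circ|$. So we can use A2 to extend this part to a move
\[
(x^\circ,\ x^\circ+v^\circ,\ z^\circ),
\]
whose length we call $\ell^\circ$.

Let $J\to\infty$ and then $r_0\to0$. By differentiability at $s$, the displacement and label of the original part, divided by $r_0\ell_J$, tend to $\dot u(s)$ and $\dot\zeta(s)$. The length of the added word, divided by $r_0\ell_J$, therefore tends to zero. We can thus fix $r_0$ and $J$ so that $\ell^\circ\leq2r_0\ell_J$ and
\begin{equation}\label{eq:loop}
|v^\circ/\ell^\circ-\dot u(s)|+|z^\circ/\ell^\circ-\dot\zeta(s)|\leq\epsilon .
\end{equation}
Along any word of length $\ell^\circ$, each $g_i\cdot Q$ changes by at most $GB\ell^\circ<\beta\ell_J/2$. With $J$ large enough, each test $i\notin I(s)$ therefore has the sign of $\beta_i(s)$ along all such words started at $x^\circ$. This move is now fixed.

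\emph{Step 3: Repetition at scale $L_j$.} For $i\in I(s)$ we have $g_i\cdot u_j(s)\to0$, so the distance from $u_j(s)$ to $S$ tends to zero. Hence there are $e_j\in S\cap\Z^K$ with
\[
|q(x^\circ)+e_j-L_ju_j(s)|=o(L_j).
\]
Fix $r\in(0,r_0]$. Translate the trajectories of the move from Step 2 by $e_j+mv^\circ$, for $0\leq m<\lfloor rL_j/\ell^\circ\rfloor$. The translation does not change the tests in $I(s)$. All translated points are within $BrL_j+o(L_j)$ of $L_ju_j(s)$, so for large $j$ each other test still has the sign of $\beta_i(s)$. In particular, the translated backlogs are non-negative. By A1 and induction over slots, the same words produce the translated trajectories. The translates are thus consecutive moves, each with label $z^\circ$.

Concatenate them, and use (\ref{eq:loop}) and differentiability at $s$. For every sufficiently small $r$ and all large $j$, we obtain a move whose signature is within $2\epsilon rL_j+o(L_j)$ of
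\[
L_j\big(u_j(s),\ u_j(s+r),\ \zeta(s+r)-\zeta(s)\big).
\]

\emph{Step 4: Covering.} The intervals $[s,s+r]$ from Step 3 form a Vitali cover of the regular points. Choose finitely many disjoint ones with total length at least $1-\epsilon$. For large $j$, take their moves in order and join them by A2. The joining words have total length at most $\kappa(2+B)\epsilon L_j+o(L_j)$. The uncovered part of $[0,1]$ accounts for at most $A\epsilon L_j$ of label and $B\epsilon L_j$ of displacement. The resulting move has signature within $C\epsilon L_j+o(L_j)$ of (\ref{eq:target}), where $C$ depends only on $A$, $B$, and $\kappa$. Taking $\epsilon<\eta/C$ gives a contradiction. \hfill$\blacksquare$

\section*{Appendix B --- Proof of Lemma \ref{lem:lyap}}

For $\gamma\geq1$, a \emph{$\gamma$-step} is a positive multiple $(a,b,z)$ of the signature of a move that starts at a state $x$ and has length between $\gamma$ and $|q(x)|/\gamma$. The length $\ell$ of the step is the same multiple of the length of the move. Thus
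\[
0<\ell\leq|a|/\gamma,\qquad|b-a|\leq B\ell,\qquad|z|\leq A\ell .
\]
A \emph{$\gamma$-chain from $p\in\R_+^K$} is a finite, possibly empty, sequence of $\gamma$-steps $(a_i,b_i,z_i)$. With $b_0=p$, its \emph{duration} and \emph{error} are
\[
D=\sum_i\ell_i,\qquad E=\sum_i\big[\,|a_i-b_{i-1}|+\ell_i\,d(z_i/\ell_i)\,\big].
\]
Let $\tau$ be as in the definition of fluid stability.

\emph{Step 1: Chains with small error must descend.} We claim there is a $\gamma_0$ such that every $\gamma_0$-chain from $p$ with $E\leq|p|/\gamma_0$, and with $|b_i|>|p|/2$ for all $i\geq1$, has $D\leq\tau|p|$.

If $p=0$, such a chain is empty. So if the claim fails, then by scaling there is for each integer $j\geq1$ a $j$-chain from a point of norm 1 with $E\leq1/j$, all $|b_i|>1/2$, and $D>\tau$. Stop it at the first step that brings its duration above $\tau$. Then $|a_i|\leq2+B\tau$, so all step lengths are $O(1/j)$.

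Let $q_j$ and $\zeta_j$ interpolate linearly the points $b_i$ and the partial sums of the $z_i$, placed at times $\ell_1+\cdots+\ell_i$. Then $|q_j(t)-q_j(s)|\leq B|t-s|+1/j$, and $\zeta_j$ is $A$-Lipschitz. A subsequence converges uniformly on $[0,\tau]$ to a pair $(q,z)$ with $|q(0)|=1$ and $|q(s)|\geq1/2$ throughout. It suffices to show that this pair is a fluid path.

Fix $s<t$. Since $\int d(\dot\zeta_j)\leq1/j$ and $d$ is convex, we have $(z(t)-z(s))/(t-s)\in\U$. Next choose $\eta_j\to0$ with $L_0(\eta_j)\leq j$ for large $j$. Take the consecutive steps of the $j$th chain that meet $[s,t]$. Multiply them by a number $R_j$ so large that each has length at least $j$, and that there are at most $R_j/j$ of them. By Lemma \ref{lem:scale}, the $i$th multiplied step is within $\eta_jR_j\ell_i$ of the signature of a move. Join these moves by A2. The joining words have total length at most $\kappa R_j(2/j+2\eta_jD)=o(R_j)$. The signature of the resulting move, divided by $R_j$, tends to $(q(s),q(t),z(t)-z(s))$. This triple is therefore in $\C$. So $(q,z)$ is a fluid path that does not reach zero, a contradiction.

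\emph{Step 2: A bound for all chains.} Divide any $\gamma_0$-chain into phases, each viewed as a chain from the endpoint of the preceding phase. A phase that starts from $p$ ends at the first step at which its error exceeds $|p|/\gamma_0$ or $|b_i|\leq|p|/2$. The final phase may also end when the chain does.

Let a phase have duration $D'$, error $E'$, and endpoint $p'$. Step 1 applies to the phase without its last step. The last step has length at most $|a_i|\leq|p|+E'+B\tau|p|$. With $C_1=1+\tau+B\tau$, we get
\[
D'\leq C_1(|p|+E'),\qquad|p'|\leq(1+BC_1)(|p|+E').
\]
If the phase ends because of its error, then $|p|<\gamma_0E'$. Hence every phase but the final one satisfies
\[
|p'|\leq|p|/2+C_2E',\qquad C_2=(1+BC_1)(1+\gamma_0).
\]
For a chain from $p_0$ with total error $E$, the norms of the starting points of its phases thus add to at most $2|p_0|+2C_2E$. Therefore
\begin{equation}\label{eq:chain}
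D\leq2C_1|p_0|+C_1(2C_2+1)E .
\end{equation}

\emph{Step 3: The function.} Let $\gamma=\max\{\gamma_0,\,C_1(2C_2+1)\}$, and define
\[
\Phi(p)=\sup\{D-\gamma E:\ \gamma\text{-chains from }p\}.
\]
Every $\gamma$-chain is a $\gamma_0$-chain, so the empty chain and (\ref{eq:chain}) give $0\leq\Phi(p)\leq2C_1|p|$. Changing the starting point from $p$ to $p'$ changes the error of a chain by at most $|p-p'|$. Hence $\Phi$ is $\gamma$-Lipschitz. It is positively homogeneous because chains can be scaled.

Let $(x,y,z)$ be a move with $\gamma\leq\ell\leq|q(x)|/\gamma$. Its signature can be placed in front of any $\gamma$-chain from $q(y)$. Therefore
\[
\Phi(q(x))\geq\ell-\gamma\,\ell\,d(z/\ell)+\Phi(q(y)).
\]
By (\ref{eq:lip}), the function $\Psi(p)=2\Phi(p)+|p|/B$ satisfies (\ref{eq:decrease}) and has all the stated properties. \hfill$\blacksquare$

\end{document}
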